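\documentclass[10pt,a4paper,oneside]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\si}{\sigma^{\mathrm{in}}}
\newcommand{\so}{\sigma^{\mathrm{out}}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}

\title{Fast Randomized Optimal Transport on Graphs with Cycles:\\
margin and flow constraints with polynomially bounded data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The margin-constrained bag-of-paths model of Guex, Kivim\"aki and Saerens links optimal transport on a graph (low temperature) to electrical flow (high temperature). On a graph with $m$ edges, both extremes can be computed in almost-linear time. In between, the model calls for scaling the dense inverse of a sparse matrix, whose relevant entries may be exponentially small. This work gives a randomized algorithm that computes the optimal coupling, the free energy and the edge flows of the regular-paths model in $m^{1+o(1)}$ arithmetic operations on every strongly connected directed graph. The data, the temperature, the accuracy and their reciprocals are assumed to be polynomially bounded in $m$, and the killing rates are part of the input. The main tool is a stability estimate: the exponential decay of a fundamental matrix survives spectral approximation of the underlying flow. It reduces the problem to $m^{o(1)}$ sparse minimum-cost flow problems. Edge capacities and power-law congestion costs are then added. For polynomially bounded data and inverse-polynomial feasibility slack, this extension is solved in $m^{3/2}\log^{O(1)}m$ operations, because its Newton systems are Eulerian Laplacian systems on a doubled graph. For hitting paths, the coupling is also obtained in almost-linear time, but computing the free energy to high accuracy is as hard as counting triangles. \\

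\noindent {\bf Keywords}: Optimal Transportation, Bag of Paths, Matrix Scaling, Directed Laplacians, Minimum-Cost Flow, Capacity Constraints.
\end{abstract}

\section{Introduction}

\subsection{General introduction and motivation}

There are two classical ways of carrying a supply to a demand through a network. Optimal transport uses only the cheapest routes. Electrical flow uses all routes, as a random walker would. Guex, Kivim\"aki and Saerens \cite{GKS} joined the two in the \emph{margin-constrained bag-of-paths} model. Among all distributions on paths with prescribed laws for the first and the last node, the model selects the one minimizing expected cost plus $T$ times the relative entropy with respect to a random walk. It provides a coupling, a routing policy and dissimilarities between groups of nodes.

The obstacle to using the model on a large network is computational. The algorithm of \cite{GKS} forms the dense $n\times n$ \emph{fundamental matrix} $\mathbf Z=(\mathbf I-\mathbf W)^{-1}$ and rescales its rows and columns iteratively. In contrast, both limiting problems are now solved in time almost linear in the number $m$ of edges \cite{ST,CKLPPS}. It is natural to ask whether the whole interpolation is as cheap as its two ends.

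Neither of the limiting algorithms answers this question. The entropy of a distribution on paths is not a sum of convex functions of the individual edge flows, so convex flow algorithms do not apply directly. Linear solvers ignore exponentially small entries of $\mathbf Z$, although the margins may force all the mass onto those entries. Moreover, paths may revisit nodes many times, so that unrolling the graph in time multiplies its size by a polynomial factor.

This paper answers the question positively for polynomially bounded data. It also treats constraints on the edge flows, the direction with which \cite{GKS} concludes.

\subsection{Related work}

Gibbs distributions on the paths of a graph go back to traffic assignment \cite{Akamatsu}. They were developed for network analysis in the randomized shortest-paths and bag-of-paths frameworks \cite{KSS,FKMRS}.

With fixed margins, the problem is one of matrix scaling, as in entropic optimal transport \cite{Cuturi}. An \emph{explicitly given} matrix can be scaled to high accuracy in time almost linear in its number of nonzero entries \cite{CKLPPS}; see also \cite{CMTV,ALOW}. For $\mathbf Z$, that number is $n^2$. Sinkhorn's iteration can be run with implicit kernels \cite{Solomon,Choromanski,Balsubramani}, but its general convergence bounds are polynomial in the inverse accuracy and the inverse temperature \cite{AWR}. Regularizers that are separable over the edges \cite{Peyre} define a different model.

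The closest result on the linear-algebraic side is due to Farfan, Ghadiri and Yang \cite{FGY}. They approximate every entry of the solution of a symmetric diagonally dominant M-matrix system to small relative error, in almost-linear time. In the present setting, that task corresponds to an undirected graph with a single destination, where no coupling has to be found. To our knowledge, no subquadratic high-accuracy algorithm has been published for two general margins on sparse strongly connected graphs, uniformly over polynomially bounded temperatures.

Capacities were introduced into randomized shortest paths in \cite{Courtain}, and congestion costs are the subject of Markovian traffic equilibrium \cite{BC,YZ}. These works use iterative methods. We know of no subquadratic high-accuracy bound for them either.

Several ideas used below are borrowed. Chains of sparsified powers and the notion of approximation for directed graphs come from Laplacian solvers \cite{PS,CKPPRSV,APPSV}. The importance sampling of walks is adapted from \cite{CCLPT}. The stability estimate combines Davies' exponential conjugation \cite{Davies} with a partition of unity, as in IMS localization \cite{Simon}. Repeatedly minimizing a crude model of the residual objective is iterative refinement \cite{AKPS}.

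\subsection{Main contributions}

All the results concern strongly connected directed graphs, polynomially bounded data and inverse-polynomial accuracy. They are
\begin{itemize}
\item an $m^{1+o(1)}$-time algorithm for the margin-constrained model on regular paths with given killing rates (Theorem \ref{thm:main});
\item its structural basis: the exponential decay of a fundamental matrix is described, up to a factor $m^{o(1)}$ in the exponent, by a sparse system of difference constraints (Propositions \ref{prop:stable} and \ref{prop:arcs});
\item a separation for hitting paths: the coupling is equally easy, but the free energy encodes triangle counting (Proposition \ref{prop:hit});
\item an $m^{3/2}\log^{O(1)}m$-time algorithm with capacities and power-law congestion costs, under a strict feasibility assumption (Theorem \ref{thm:cap}).
\end{itemize}

Section \ref{sec:problem} states the problem and the main theorem. Section \ref{sec:flows} studies sparse approximations of flows, and Section \ref{sec:algo} derives the algorithm. Hitting paths are treated in Section \ref{sec:hit} and flow constraints in Section \ref{sec:cap}. Section \ref{sec:end} concludes.

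\section{The margin-constrained problem}\label{sec:problem}

\subsection{Background and notation}

The graph is directed and strongly connected, with $n$ nodes and $m\ge n$ edges. The matrix $\mathbf W=(w_{ij})$ is positive on the edges and zero elsewhere. A path $\wp$ may repeat nodes or have length zero, and $w(\wp)$ is the product of the weights of its edges. The paths from $i$ to $j$ have total weight $z_{ij}$, where $\mathbf Z=\sum_{r\ge0}\mathbf W^r$.

For a vector $\theta$ on the nodes, we abbreviate $\theta_{ij}\triangleq\theta_j-\theta_i$. A vector $h\ge0$ is \emph{superharmonic} for a nonnegative matrix $\mathbf X$ if $\mathbf Xh\le h$. In that case, if $\mathbf Y=\sum_r\mathbf X^r$ converges, cutting paths at their first visit to $j$ gives
\begin{equation}\label{eq:harnack}
y_{ij}h_j\le y_{jj}h_i .
\end{equation}

A constant $c\ge1$ is fixed throughout, $U=m^c$, and $m$ is large. The symbol $\poly$ stands for a bound $m^{C}$ with $C$ depending only on $c$. In particular, $C$ never depends on a level or an iteration count. The notation $\widetilde O$ hides powers of $\log m$. Time is the number of operations on real numbers, including exponentials, logarithms, random draws and the rounding of polynomially bounded numbers. ``With high probability'' (w.h.p.) means with probability at least $1-m^{-10}$; the failure probability of each subroutine is taken correspondingly smaller.

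\subsection{Problem definition}

Given two probability vectors $\si$ and $\so$ on the nodes, the problem is
\begin{equation}\label{eq:primal}
\begin{array}{ll}
\text{minimize} & \displaystyle\sum_{\wp}\Pp(\wp)\log\frac{\Pp(\wp)}{w(\wp)}\\[10pt]
\text{subject to} & \Pp(\wp\text{ starts at }i)=\si_i,\quad \Pp(\wp\text{ ends at }j)=\so_j\quad\text{for all }i,j.
\end{array}
\end{equation}
Its value is denoted by $V$ and its solution by $\Pp^\star$. The regular-paths model of \cite{GKS}, with reference transition probabilities $p^{\mathrm{ref}}_{ij}$, costs $c_{ij}$ and killing rates $\alpha_i$, is the case
\[
w_{ij}=(1-\alpha_i)\,p^{\mathrm{ref}}_{ij}\,e^{-c_{ij}/T}.
\]
Its minimum free energy equals $T\big(V-\sum_i\si_i\log\si_i-\sum_j\so_j\log\alpha_j\big)$. As in Algorithm 2 of that paper, the killing rates are regarded as input.

\begin{definition}\label{def:bounded}
An instance is \textbf{polynomially bounded} if the row sums of $\mathbf W$ are at most $1$, $w_{ij}\ge e^{-U}$ on every edge, $z_{jj}\le U$ for every $j$, and every nonzero entry of the margins is at least $1/U$.
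\end{definition}

The conditions on $\mathbf W$ hold, for a suitable $c$, whenever the $p^{\mathrm{ref}}_{ij}$, the $c_{ij}$, the $1-\alpha_i$ and $T$ lie between two fixed powers of $m$. Indeed, $z_{jj}\le1+T/\min c_{ij}$. Exponentially small edge weights are allowed.

\begin{theorem}\label{thm:main}
There is a randomized algorithm which, given a polynomially bounded instance on a strongly connected graph and $\varepsilon\in[1/U,1]$, runs in time $m^{1+o(1)}$ and returns w.h.p.
\begin{enumerate}
\item numbers $a_i$ and $b_j$, on the supports of $\si$ and $\so$, such that the measure $\Pp(\wp)=e^{b_j-a_i}w(\wp)$ on paths from $i$ to $j$ satisfies $\sum_\wp|\Pp(\wp)-\Pp^\star(\wp)|\le\varepsilon$;
\item the value $V$, with error at most $\varepsilon$;
\item the expected numbers of passages through all the edges under $\Pp^\star$, with total error at most $\varepsilon$.
\end{enumerate}
\end{theorem}

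The coupling is thus returned in factored form: the matrix $(e^{b_j-a_i}z_{ij})$ is within $\varepsilon$ of the optimal coupling in $\ell^1$. The proof occupies the rest of this section and the next two.

\subsection{Known results}

The following results are used without proof.

\paragraph{(R1) Linear systems \cite[Theorem 2]{AJSS}.} Let $\mathbf X\ge0$ have $O(m)$ nonzero entries, and let $\sum_r\mathbf X^r$ have entries at most $\poly$. A system with matrix $\mathbf I-\mathbf X$ can be solved to relative residual $1/\poly$ in time $m^{1+o(1)}$, w.h.p.

\paragraph{(R2) Minimum-cost flow \cite{CKLPPS}.} A minimum-cost flow on $\widetilde O(m)$ arcs with integer data at most $\poly$ in absolute value can be found in time $m^{1+o(1)}$, w.h.p. Optimal potentials are then shortest-path distances in the residual graph, computable within the same bound \cite{BNW}. By linear programming duality, this minimizes a function
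\[
\sum_i\beta_i\theta_i+\sum_{a=(i,j)}u_a\max(\theta_{ij}-l_a,0),\qquad \sum_i\beta_i=0,\quad u_a\ge0,
\]
subject to further constraints $\theta_{ij}\le l_a$ with $l_a>0$ that bound all differences. The data may be rational with a common denominator at most $\poly$.

\paragraph{(R3) Sparsification \cite{APPSV}.} Let $\mathbf A$ be a square matrix of order $O(m)$ with nonnegative integer entries at most $\poly$. In nearly-linear time one can find, w.h.p., a matrix $\mathbf A'\ge0$ with $\widetilde O(m/\delta^2)$ nonzero entries, supported inside the support of $\mathbf A$ and with the same row and column sums, such that
\[
|x^\top(\mathbf A'-\mathbf A)y|^2\le\delta^2\sum_{i,j}a_{ij}(x_i-x_j)^2\sum_{i,j}a_{ij}(y_i-y_j)^2\qquad\text{for all }x,y.
\]
This is singular value sparsification applied to the undirected bipartite graph of $\mathbf A$. The sparsifier is a reweighted subgraph (see also \cite[Table 1]{JSSTZ}). Its guarantee is in fact stronger: the first sum may be replaced by $\min_{x'}\sum a_{ij}(x_i-x'_j)^2$, and the second symmetrically.

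\paragraph{(R4) Matrix Bernstein inequality \cite{Tropp}.} Let $\mathbf X_k$ be independent centered $N\times N$ matrices of norm at most $r$, with $\|\sum_k\mathbb E\,\mathbf X_k\mathbf X_k^\top\|\le v$ and $\|\sum_k\mathbb E\,\mathbf X_k^\top\mathbf X_k\|\le v$. Then $\|\sum_k\mathbf X_k\|\ge t$ has probability at most $2N\exp(-t^2/(2v+2rt/3))$.

\subsection{The dual problem}

For each $i$ with $\si_i>0$, add a new \emph{source} with a single edge, of weight $1$, leading to $i$. For each $j$ with $\so_j>0$, add a new \emph{target} with a single edge, of weight $1$, coming from $j$. Move the margins to these new nodes. The original nodes are called \emph{interior}. Until the end of Section \ref{sec:algo}, the symbols $\cV$ (the set of nodes), $n$, $\mathbf W$ and $\mathbf Z$ refer to the enlarged graph. The letters $s$ and $t$ range over sources and targets, and $e^{-nU}\le z_{st}\le U$.

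For a potential $g\in\mathbb R^{\cV}$, define
\[
\mathbf Q(g)\triangleq(w_{ij}e^{g_{ij}}),\qquad
\mathbf G(g)\triangleq(\mathbf I-\mathbf Q(g))^{-1}=(z_{ij}e^{g_{ij}}),\qquad
\gamma_{st}\triangleq z_{st}e^{g_{st}},
\]
and
\[
\Psi(g)\triangleq\sum_{s,t}\gamma_{st}+\langle\si-\so,g\rangle,\qquad \gap(g)\triangleq\Psi(g)-\inf\Psi .
\]
The interior values of $g$ do not affect $\Psi$. They serve to keep $\mathbf G(g)$ bounded.

\begin{lemma}\label{lem:dual}
The function $\Psi$ has a minimizer $g^\star$. The associated matrix $\gamma^\star$ is the optimal coupling, $V=1-\Psi(g^\star)$, and $\gap(0)\le3n^3U$. For every $g$,
\begin{equation}\label{eq:hellinger}
\sum_{s,t}\big(\sqrt{\gamma_{st}}-\sqrt{\gamma^\star_{st}}\,\big)^2\le\gap(g).
\end{equation}
If $\gap(g)\le4n^3U$, then $\sum\gamma_{st}\le B\triangleq10n^3U$, and the oscillation of $g^\star-g$ over sources and targets is at most an integer $R\le\poly$ depending only on $n$ and $U$.
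\end{lemma}

\begin{proof}
Write $\Psi(g)=\sum_{s,t}(z_{st}e^{g_{st}}-\si_s\so_tg_{st})$. Since $e^x\ge2x$, each summand is at least $|g_{st}|/U^2-2nU$. Together with $\Psi(0)\le n^2U$, this gives a minimizer, the bound on $\gap(0)$ and the bound $R$.

Stationarity says that $\gamma^\star$ has the prescribed margins. So $\Pp^\star(\wp)=w(\wp)e^{g^\star_{st}}$ is feasible. For any feasible $\Pp$, the objective in (\ref{eq:primal}) equals $\mathrm{KL}(\Pp\|\Pp^\star)+1-\Psi(g^\star)$, which proves optimality.

Finally, $\gap(g)=\sum\gamma^\star_{st}(e^u-1-u)$ with $u=\log(\gamma_{st}/\gamma^\star_{st})$, and $e^u-1-u\ge(e^{u/2}-1)^2$. This gives (\ref{eq:hellinger}), and hence $\sum\gamma_{st}\le2+2\,\gap(g)$.
\end{proof}

\section{Sparse approximation of a flow of paths}\label{sec:flows}

This section replaces a flow by a short sequence of sparse flows whose paths have fewer and fewer steps. The last flow approximates the coupling. The arcs of all the flows together describe which changes of potential keep the fundamental matrix bounded. The parameters are
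\[
K=2^{\lceil\sqrt{\log m}\rceil},\qquad L=\lceil\log^2m\rceil,\qquad\delta=1/L .
\]

\subsection{Flows and their couplings}

Add one more node, the \emph{ground} $\omega$. Sources, targets and $\omega$ are the \emph{terminals}. An arc is \emph{proper} if it is not incident to $\omega$.

\begin{definition}
A \textbf{flow} is a nonnegative matrix $F$ on $\cV\cup\{\omega\}$ such that no arc enters a source, no arc leaves a target, and inflow equals outflow at each interior node. We write $d_i$ for the outflow of a source or an interior node, and for the inflow of a target. Put
\[
\cB_F(x,y)\triangleq\sum_{i,j}F_{ij}\,x_i(y_i-y_j),\qquad\cE_F(x)\triangleq\sum_{i,j}F_{ij}(x_i-x_j)^2 .
\]
The flow is \textbf{$\lambda$-regular} if its total weight is at most $1/\lambda$ and $\cE_F(x)\ge\lambda\sum_i(x_i-x_\omega)^2$ for all $x$. A flow $F'$ is \textbf{$\rho$-close} to $F$ if
\[
|\cB_{F'}(x,y)-\cB_F(x,y)|\le\rho\sqrt{\cE_F(x)\,\cE_F(y)}\qquad\text{for all }x,y .
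\]
\end{definition}

Taking $x$ constant shows that $F'-F$ is then a signed circulation. Hence $d_s$ and $d_t$ are the same for both flows, and $\cE_{F'}(x)-\cE_F(x)=2(\cB_{F'}-\cB_F)(x,x)$. It follows that
\begin{equation}\label{eq:energy}
(1-2\rho)\,\cE_F\le\cE_{F'}\le(1+2\rho)\,\cE_F .
\end{equation}
So closeness is symmetric, and successive errors add, up to a factor $1+o(1)$ as long as their sum is $o(1)$.

For a regular flow, let $\mathbf P_F=(F_{ij}/d_i)_{i,j\in\cV}$. If $f_\omega=0$, then
\begin{equation}\label{eq:coercive}
\sum_{i\in\cV}d_if_i^2-\sum_{i,j}F_{ij}f_if_j\ge\tfrac12\cE_F(f),
\end{equation}
with equality when $f$ is supported on the interior. Applying this to a Perron vector shows that $\mathbf P_F$ has spectral radius less than $1$. Define
\[
\mathbf Z_F\triangleq(\mathbf I-\mathbf P_F)^{-1},\qquad N_F(\theta)\triangleq\max_{i,j\in\cV}\mathbf Z_F(i,j)\,e^{\theta_{ij}} .
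\]

An \emph{excursion} is a path $(i_0,\dots,i_r)$, $r\ge1$, between two terminals, whose other nodes are interior. Give it the weight $F_{i_0i_1}\prod_{k=1}^{r-1}F_{i_ki_{k+1}}/d_{i_k}$. By conservation of flow, the excursions traverse each arc $(i,j)$ with total weight $F_{ij}$. The \emph{coupling} $\Gamma(F)$ is the flow on the terminals that records the total weight of the excursions between each ordered pair.

\begin{lemma}\label{lem:schur}
Let $F$ and $F'$ be regular, and let $F'$ be $\rho$-close to $F$ with $\rho=o(1)$. Then $\Gamma(F')$ is $2\rho$-close to $\Gamma(F)$.
\end{lemma}

\begin{proof}
Let $x,y$ be vectors on the terminals. Extend $y$ to $\bar y$, where $\bar y_i$ is the mean of $y$ at the first terminal reached by the walk of $F$ from $i$. Extend $x$ to $\bar x$ in the same way, using the reversed walk of $F'$.

The interior coordinates of the first argument have coefficient zero in $\cB_F(\cdot,\bar y)$, and $\cB_F(\bar x,\bar y)=\cB_{\Gamma(F)}(x,y)$. Symmetrically, $\cB_{F'}(\bar x,\bar y)=\cB_{\Gamma(F')}(x,y)$. After the first step of an excursion, $\bar y$ is a martingale. Orthogonality of increments therefore gives $\cE_F(\bar y)=\cE_{\Gamma(F)}(y)$, and likewise $\cE_{F'}(\bar x)=\cE_{\Gamma(F')}(x)$. By (\ref{eq:energy}),
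\[
|\cB_{\Gamma(F')}(x,y)-\cB_{\Gamma(F)}(x,y)|\le(1+o(1))\,\rho\sqrt{\cE_{\Gamma(F')}(x)\,\cE_{\Gamma(F)}(y)} .
\]
Taking $x$ constant shows that the two couplings differ by a circulation. Taking $x=y$ then gives $\cE_{\Gamma(F')}\le(1+o(1))\cE_{\Gamma(F)}$, and the claim follows.
\end{proof}

\subsection{Stability under exponential changes of potential}

Closeness concerns bilinear forms, whereas the vectors $e^{\pm\theta}$ of interest have exponential range. The next lemma bridges the two by cutting the range of $\theta$ into unit slices. For $f\ge0$ with $f_\omega=0$, define
\[
\cQ^\theta_F(f)\triangleq\sum_{i\in\cV}d_if_i^2-\sum_{i,j\in\cV}F_{ij}f_if_je^{\theta_{ij}},\qquad
S^\theta_F(f)\triangleq\cE_F(f)+\sum_{i,j\in\cV}F_{ij}f_i^2(e^{\theta_{ij}}-1)^2 .
\]

\begin{lemma}\label{lem:local}
There is an absolute constant $C$ such that, if $F'$ is $\rho$-close to $F$, then for all $\theta$ and all such $f$,
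\[
\cQ^\theta_{F'}(f)\ge\cQ^\theta_F(f)-C\rho\,S^\theta_F(f)-\sum_{i,j\in\cV:\ \theta_{ij}>1}F'_{ij}f_if_je^{\theta_{ij}} .
\]
\end{lemma}

\begin{proof}
Let $\chi(u)=\max(0,1-|u|)$, so that $\sum_{a\in\mathbb Z}\chi(u-a)=1$. Define vectors vanishing at $\omega$ by
\[
x^a_i=f_i\,\chi(\theta_i-a)\,e^{a-\theta_i},\qquad y^b_i=f_i\,\chi(\theta_i-b)\,e^{\theta_i-b}.
\]
Since the targets have the same inflow in both flows,
\[
\cQ^\theta_{F'}(f)-\cQ^\theta_F(f)=(\cB_{F'}-\cB_F)(fe^{-\theta},fe^\theta)=\sum_{a,b}e^{b-a}(\cB_{F'}-\cB_F)(x^a,y^b).
\]

Suppose $b\ge a+3$. Then $x^a$ and $y^b$ are nonnegative with disjoint supports, so $(\cB_{F'}-\cB_F)(x^a,y^b)\ge-\sum F'_{ij}x^a_iy^b_j$. Only arcs with $\theta_{ij}>1$ contribute to the right-hand side. Summing over these $(a,b)$ gives the last term of the statement.

For the pairs with $b\le a+2$, closeness and the summability of $e^{b-a}$ bound the total by $O(\rho)\sum_a(\cE_F(x^a)+\cE_F(y^a))$ in absolute value. Each of the two functions $\zeta(u)=\chi(u)e^{\pm u}$ is Lipschitz and supported in $[-1,1]$. Hence
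\[
\sum_a\zeta(u-a)^2=O(1),\qquad\sum_a\big(\zeta(u-a)-\zeta(u'-a)\big)^2=O\big(\min(1,(u-u')^2)\big).
\]
On proper arcs, write $\zeta_i=\zeta(\theta_i-a)$ and use
\[
(f_i\zeta_i-f_j\zeta_j)^2\le2\zeta_j^2(f_i-f_j)^2+2f_i^2(\zeta_i-\zeta_j)^2
\]
together with $\min(1,u^2)\le3(e^u-1)^2$. Arcs at $\omega$ contribute $O(\cE_F(f))$. Altogether, $\sum_a(\cE_F(x^a)+\cE_F(y^a))=O(S^\theta_F(f))$.
\end{proof}

\begin{proposition}\label{prop:stable}
Let $F$ and $F'$ be $\lambda$-regular, and let $F'$ be $o(1)$-close to $F$. Suppose that $N_F(\theta)\le e^{L/4}$ and that $\theta_{ij}\le L/2$ on the proper arcs of $F'$. Then
\[
N_{F'}(\theta/L)\le50/\lambda^2 .
\]
\end{proposition}

\begin{proof}
The vector $h=\mathbf Z_Fe^\theta$ is superharmonic for $\mathbf P_F$, and $\theta\le\log h\le\theta+L/2$. Put $\phi=(\log h)/L$. Then $\phi_{ij}\le1$ on the proper arcs of $F'$. By Jensen's inequality, $e^{3\phi}=h^{3/L}$ is superharmonic too.

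Let $v_{ij}=e^{\phi_{ij}}-1$ on proper arcs and $v_{i\omega}=-1$. For $v\ge-1$, we have $(1+v)^3-1\ge3v+2v^2$. Superharmonicity of $e^{3\phi}$ thus gives
\[
-\sum_jF_{ij}v_{ij}\ge\tfrac23\sum_jF_{ij}v_{ij}^2\qquad(i\in\cV).
\]
Combine this with (\ref{eq:coercive}) and the identity $-f_if_jv_{ij}=-f_i^2v_{ij}+(f_i-f_j)f_iv_{ij}$. With the convention $f_\omega v_{\omega j}=0$, we obtain
\[
\cQ^\phi_F(f)\ge\sum_{i,j}F_{ij}\Big[\tfrac12(f_i-f_j)^2+(f_i-f_j)f_iv_{ij}+\tfrac23(f_iv_{ij})^2\Big]\ge\tfrac1{14}S^\phi_F(f),
\]
because $\frac12a^2+ab+\frac23b^2\ge\frac1{14}(a^2+b^2)$. Lemma \ref{lem:local} now yields $\cQ^\phi_{F'}(f)\ge\frac{\lambda}{28}\|f\|_2^2$ for all $f\ge0$.

Fix $j$ and take $f_i=\mathbf Z_{F'}(i,j)e^{\phi_{ij}}$. For this vector, $\cQ^\phi_{F'}(f)=d'_jf_j\le\|f\|_2/\lambda$, where $d'_j$ refers to $F'$. Hence $\|f\|_2\le28/\lambda^2$. Replacing $\phi$ by $\theta/L$ costs a factor at most $e^{1/2}$.
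\end{proof}

The bound in the conclusion does not depend on $N_F(\theta)$, so the proposition can be iterated. The case $F'=F$, $\phi=0$ of the last step also shows that $N_F(0)\le50/\lambda^2$.

\subsection{A hierarchy of sparse flows}

\subsubsection{Taking $K$ steps at once}

Let $F$ be regular. Cut each excursion at the times congruent to a uniformly random residue modulo $K$. This produces \emph{pieces} $\pi$ of at most $K$ steps. Let $\Omega(\pi)$ be the total weight with which $\pi$ occurs, and $n_e(\pi)$ the number of times it uses the arc $e$. Then
\begin{equation}\label{eq:usage}
\sum_\pi\Omega(\pi)\,n_e(\pi)=F_e .
\end{equation}
The \emph{chord} of $\pi$ is the arc from its first node to its last. Let $F^\sharp$ be the sum of the chords, weighted by $\Omega$. Let $C_\pi$ be the signed circulation equal to the chord minus the arcs of $\pi$. Define
\begin{equation}\label{eq:bar}
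\bar F\triangleq\tfrac1KF+\big(1-\tfrac1K\big)F^\sharp=F+\big(1-\tfrac1K\big)\sum_\pi\Omega(\pi)C_\pi .
\end{equation}

In $F^\sharp$, an interior node $i$ has outflow $d_i/K$ and sends it $K$ steps along the walk of $F$. A terminal keeps its outflow and sends it a uniform number of steps between $1$ and $K$. In both cases the walk stops on reaching a terminal. The walk of $\bar F$ is therefore the walk of $F$ observed at random times. Consequently $\Gamma(\bar F)=\Gamma(F)$, and every vector superharmonic for $\mathbf P_F$ is superharmonic for $\mathbf P_{\bar F}$.

The interior blocks $\mathbf X$ and $\bar{\mathbf X}$ of these two transition matrices satisfy
\begin{equation}\label{eq:blocks}
\bar{\mathbf X}=\frac{K\mathbf X+(K-1)\mathbf X^K}{2K-1},\qquad
(\mathbf I-\mathbf X)^{-1}=\frac{K\mathbf I+(K-1)\sum_{r<K}\mathbf X^r}{2K-1}\,(\mathbf I-\bar{\mathbf X})^{-1}.
\end{equation}
Let $\kappa(F)$ be the minimum of $\cE_F(f)/(2\sum d_if_i^2)$ over nonzero $f$ supported on the interior, and let $\mathbf D=\mathbf{Diag}(d)$ on the interior. By the equality case of (\ref{eq:coercive}), $1-\kappa(F)$ is the numerical radius of the nonnegative matrix $\mathbf D^{1/2}\mathbf X\mathbf D^{-1/2}$. The numerical radius of a $K$th power is at most the $K$th power of the numerical radius (Berger's inequality, see \cite{Pearcy}). Hence
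\begin{equation}\label{eq:kappa}
\kappa(\bar F)\ge\tfrac13\big(1-(1-\kappa(F))^K\big)\ge\tfrac16\min(1,K\kappa(F)).
\end{equation}

\subsubsection{Keeping the flows sparse}

The flow $\bar F$ may be dense and is never formed.

\begin{lemma}\label{lem:sample}
Let $F$ have $\widetilde O(m)$ arcs and be $(1/\poly)$-regular. In time $m^{1+o(1)}$ one can compute, w.h.p., a flow $F'$ without loops and with $\widetilde O(m)$ arcs, such that $F'$ is $\delta$-close to $\bar F$ and every proper arc of $F'$ has weight at least $1/\poly$ in $\bar F$. The bound on the number of arcs of $F'$ does not depend on that of $F$.
\end{lemma}

\begin{proof}
\emph{Sampling.} Let $J=K^5$, and repeat the following $J$ times for each arc $e$. Choose $r$ uniformly in $\{0,\dots,K-1\}$. Extend $e$ backwards by $r$ steps of the reversed walk and forwards by $K-1-r$ steps of the walk, stopping at terminals. By the Markov property, the result is the piece $\pi$ with probability $\Omega(\pi)n_e(\pi)/F_e$. Give it the weight $1/(J\tau_\pi)$, where $\tau_\pi=\sum_{e'}n_{e'}(\pi)/F_{e'}$.

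The total sampled weight $\hat\Omega(\pi)$ has expectation $\Omega(\pi)$. Define $\hat F$ by the last expression of (\ref{eq:bar}), with $\hat\Omega$ in place of $\Omega$. It differs from $F$ by an exact circulation.

By (\ref{eq:usage}), $\sum_\pi\hat\Omega(\pi)n_e(\pi)$ has mean $F_e$, and it is a sum of independent terms in $[0,F_e/J]$. By Chernoff's bound, it is at most $(1+1/K)F_e$ for every $e$, w.h.p. Thus $\hat F\ge0$. Markov's inequality, applied to the sampled weight of each chord, also gives $\hat F\le\poly\cdot\bar F$ entrywise, w.h.p.

\emph{Closeness.} For an arc $e=(i,j)$, write $\nabla x(e)=x_i-x_j$. If $\pi$ has successive arcs $e_1,e_2,\dots$, telescoping gives
\[
\cB_{C_\pi}(x,y)=\sum_{q<r}\nabla x(e_q)\nabla y(e_r).
\]
In the coordinates $\sqrt{F_e}\,\nabla x(e)$ and $\sqrt{F_e}\,\nabla y(e)$, the matrix $\mathbf M_\pi$ of this form lies entrywise between $0$ and $a_\pi a_\pi^\top$, where $a_\pi(e)=n_e(\pi)/\sqrt{F_e}$. We have $\|a_\pi\|_2^2\le K\tau_\pi$. By the Cauchy--Schwarz inequality, $a_\pi a_\pi^\top\preceq K\,\mathbf{Diag}(n_e(\pi)/F_e)$, so (\ref{eq:usage}) gives $\|\sum_\pi\Omega(\pi)a_\pi a_\pi^\top\|\le K$.

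Each sampled matrix $\mathbf M_\pi/(J\tau_\pi)$ therefore has norm at most $K/J$. The two sums of second moments in (R4), before centering, are entrywise at most $(K/J)\sum_\pi\Omega(\pi)a_\pi a_\pi^\top$, and so have norm at most $K^2/J$. By (R4), the sum of the samples is within $\delta/(4K)$ of its mean, w.h.p. Since $\cE_F\le K\cE_{\bar F}$, the flow $\hat F$ is $(\delta/4)$-close to $\bar F$.

\emph{Rounding and sparsifying.} Round each proper arc $(i,j)$ of $\hat F$ down to a multiple of $\xi$, and send the remainder along $i\to\omega\to j$. This changes $\cB(x,y)$ by at most $\xi\,|x_i-x_\omega|\,|y_j-y_\omega|$ per arc. By regularity, the result is $(\delta/4)$-close to $\hat F$ for a suitable $\xi=1/\poly$. Each surviving proper arc has weight at least $\xi$ in $\hat F$, hence at least $1/\poly$ in $\bar F$.

Apply (R3) with error $\delta/4$ to the proper arcs, and keep the arcs at $\omega$. Finally delete the loops, which affect neither $\cB$ nor $\cE$.
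\end{proof}

Now let $F_0$ be a $\lambda_0$-regular flow with $O(m)$ arcs, whose proper arcs have weight at least $1/\poly$. Let $\lambda_0,\eta\in[1/\poly,1/2]$, and let $\ell$ be the least integer with $(K/12)^\ell\ge1/(\lambda_0^2\eta)$. Thus $\ell=O(\sqrt{\log m})$. The \emph{hierarchy} $F_0,F_1,\dots,F_\ell$ is obtained by applying Lemma \ref{lem:sample} $\ell$ times.

\begin{lemma}\label{lem:hier}
All the flows $F_k$ and $\bar F_k$ are $\lambda$-regular for a single $\lambda=1/\poly$. Moreover, $\kappa(F_\ell)\ge1/12$, the interior nodes of $F_\ell$ have total outflow at most $\eta$, and $\Gamma(F_\ell)$ is $o(1)$-close to $\Gamma(F_0)$.
\end{lemma}

\begin{proof}
By (\ref{eq:energy}) and (\ref{eq:bar}), $\cE_{F_{k+1}}\ge\cE_{F_k}/(2K)$. As $F_{k+1}$ has no loops, (\ref{eq:energy}) applied to indicator vectors bounds its weight at each node by $1+2\delta$ times that of $\bar F_k$. So the total weight at most doubles from one level to the next, and one can take $\lambda=\lambda_0(2K)^{-\ell-1}\ge1/\poly$.

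The same bound shows that interior outflows are multiplied by at most $4/K$ per level. With (\ref{eq:kappa}), it gives $\kappa(F_{k+1})\ge\min(1,K\kappa(F_k))/12$. Since $\kappa(F_0)\ge\lambda_0^2/2$, the two claims on $F_\ell$ follow from the choice of $\ell$. The last claim follows from Lemma \ref{lem:schur}, from $\Gamma(\bar F_k)=\Gamma(F_k)$ and from $\ell\delta=o(1)$.
\end{proof}

\subsubsection{The arcs of the hierarchy control the fundamental matrix}

Let $\cA$ be the set of all proper arcs of $F_0,\dots,F_\ell$. It has $\widetilde O(m)$ elements.

\begin{proposition}\label{prop:arcs}
For every $\theta\in\mathbb R^\cV$:
\begin{enumerate}
\item[(i)] if $N_{F_0}(\theta)\le\poly$, then $\theta_{ij}\le L^\ell$ on $\cA$;
\item[(ii)] if $\theta_{ij}\le1/K$ on $\cA$, then $N_{F_\ell}(\theta)\le\poly$ and $N_{F_0}(\theta/L^\ell)\le\poly$.
\end{enumerate}
\end{proposition}

\begin{proof}
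(i) On a proper arc of $F_0$ we have $\mathbf Z_{F_0}(i,j)\ge1/\poly$, so $\theta_{ij}=O(\log m)$.

Suppose that $\phi=\theta/L^k$ satisfies $N_{F_k}(\phi)\le\poly$. The vector $h=\mathbf Z_{F_k}e^\phi$ lies between $e^\phi$ and $\poly\cdot e^\phi$, and it is superharmonic for $\mathbf P_{\bar F_k}$. By (\ref{eq:harnack}) and $N_{\bar F_k}(0)\le\poly$, we get $N_{\bar F_k}(\phi)\le\poly$. Each proper arc of $F_{k+1}$ has weight at least $1/\poly$ in $\bar F_k$, so $\phi_{ij}=O(\log m)\le L/2$ on it. Proposition \ref{prop:stable} then gives $N_{F_{k+1}}(\phi/L)\le50/\lambda^2$. Induction on $k$ proves (i).

(ii) Suppose that $\phi_{ij}\le1$ on the proper arcs of a flow. To bound $N(\phi)$ by $\poly$, it then suffices to consider pairs of interior nodes, because a first step from a source and a last step to a target cost a factor $O(n)$.

At level $\ell$, conjugation by $e^\theta$ multiplies each entry of the interior block $\mathbf X$ by at most $e^{1/K}$. The matrix $\mathbf Y=e^{1/K}\mathbf D^{1/2}\mathbf X\mathbf D^{-1/2}$ has numerical radius at most $23/24$, so $\|(\mathbf I-\mathbf Y)^{-1}\|\le24$. As $\lambda/2\le d_i\le1/\lambda$, we obtain $N_{F_\ell}(\theta)\le\poly$.

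Suppose that $\phi=\theta/L^{\ell-k-1}$ satisfies $N_{F_{k+1}}(\phi)\le\poly$. A proper arc of $\bar F_k$ spans at most $K$ proper arcs of $F_k$, so $\phi_{ij}\le1$ on it. Proposition \ref{prop:stable}, with $F=F_{k+1}$ and $F'=\bar F_k$, gives $N_{\bar F_k}(\phi/L)\le50/\lambda^2$. After conjugation by $e^{\phi/L}$, the polynomial in $\mathbf X$ in the second identity of (\ref{eq:blocks}) has row sums at most $eK$. Hence $N_{F_k}(\phi/L)=O(nK/\lambda^2)$. Downward induction proves (ii).
\end{proof}

\section{Computation of the optimal probability distribution}\label{sec:algo}

The algorithm improves $g$ in rounds. With $U_1=(B+1)U$, it maintains the invariant
\begin{equation}\label{eq:inv}
\gap(g)\le4n^3U,\qquad\mathbf G(g)\le6U_1\ \text{ entrywise},
\end{equation}
which holds for $g=0$. A parameter $\eta=1/\poly$ will be fixed at the end. We write $O^*(\eta)$ for a quantity bounded by $m^{C}\eta$ in absolute value, where $C$ depends on $c$ but not on $\eta$.

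\subsection{The flow of the current potential}\label{sec:build}

\paragraph{Normalization.} Write $\mathbf Q(g)=(q_{ij})$. Set $\psi_t=1$ on the targets. Using (R1), find interior values such that
\[
\psi_i-\sum_jq_{ij}\psi_j\in[\eta/2,2\eta]\qquad\text{for every interior }i .
\]
These values are positive. Add $\log\psi_i$ to $g_i$ at each interior node, which leaves $\gamma$ unchanged. From here on, $g$, $\mathbf Q$ and $\mathbf G$ refer to the new potential.

The interior rows of $\mathbf Q$ now sum to less than $1$. The row of a source $s$ sums to $\sum_t\gamma_{st}+O^*(\eta)\le B+1$. By (\ref{eq:harnack}), $\mathbf G\le U_1$ entrywise.

\paragraph{The flow $F_0$.} Set $\bar n_s=1$ on the sources. Using (R1), find interior values such that $r_j\triangleq\bar n_j-\sum_i\bar n_iq_{ij}\in[\eta/2,2\eta]$. They satisfy $\eta/2\le\bar n_j\le nU_1$. Form the flow with weights
\begin{itemize}
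\item $\bar n_iq_{ij}$ on each edge $(i,j)$;
\item $r_i$ on $(\omega,i)$ and $\bar n_i(1-\sum_jq_{ij})$ on $(i,\omega)$, for each interior $i$;
\item $\eta$ on each $(s,\omega)$ and each $(\omega,t)$.
\end{itemize}
Call an edge \emph{light} if $q_{ij}<\eta$. Reroute the flow of every light edge along $i\to\omega\to j$, and call the result $F_0$.

Every node is joined to $\omega$ by weight at least $\eta/2$, and proper arcs have weight at least $\eta^2/2$. So the hierarchy of Section \ref{sec:flows} can be built on $F_0$. Let $\mathbf Q^0$ be $\mathbf Q$ without its light edges, and $\mathbf G^0=(\mathbf I-\mathbf Q^0)^{-1}\le\mathbf G$. Then $\mathbf P_{F_0}$ is $\mathbf Q^0$ with each source row divided by $d_s\in[\eta,B+2]$. Hence $\mathbf Z_{F_0}$ and $\mathbf G^0$ agree entrywise up to a factor $\poly$, and $\Gamma(F_0)_{st}=\mathbf G^0(s,t)\le\gamma_{st}$.

The arcs of $F_0$ at $\omega$ have total weight $O^*(\eta)$. This is clear except for the weights $\bar n_i(1-\sum_jq_{ij})$. To bound these, note that before rerouting the edges carry $\sum\gamma_{st}+O^*(\eta)$ out of the sources and at least $\sum\gamma_{st}$ into the targets. Conservation of flow gives the claim.

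\subsection{A sparse model of the dual problem}

Let $\tilde\gamma_{st}=(F_\ell)_{st}$. The true and the modelled increments of the objective are
\begin{align*}
\Delta(\theta)&\triangleq\langle\si-\so,\theta\rangle+\sum_{s,t}\gamma_{st}(e^{\theta_{st}}-1)=\Psi(g+\theta)-\Psi(g),\\
\tilde\Delta(\theta)&\triangleq\langle\si-\so,\theta\rangle+\sum_{s,t}\tilde\gamma_{st}(e^{\theta_{st}}-1).
\end{align*}
Put $\Lambda=KL^{\ell+2}=m^{o(1)}$ and fix a source $s_0$. The model will be used on the convex set $\cD\ni0$ defined by
\begin{equation}\label{eq:D}
\begin{array}{ll}
\theta_{ij}\le1/\Lambda&\text{on }\cA,\\
\theta_{ij}\le\lfloor\log(1/q_{ij})\rfloor/\Lambda&\text{on light edges},\\
|\theta_i-\theta_{s_0}|\le R&\text{for all }i\in\cV.
\end{array}
\end{equation}

\begin{proposition}\label{prop:model}
If $\eta$ is a sufficiently small inverse power of $m$, then:
\begin{enumerate}
\item[(a)] some $\theta^\circ\in\cD$ satisfies $\Delta(\theta^\circ)\le-\gap(g)/(2\Lambda L^\ell)$;
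\item[(b)] $\mathbf G(g+r\theta)\le6U_1$ entrywise for all $\theta\in\cD$ and $0\le r\le L$;
\item[(c)] for all $\theta\in\cD$,
\[
\tilde\Delta(\theta/2)\le\tfrac12\Delta(\theta)+O^*(\eta),\qquad\Delta(\theta/2)\le\tfrac12\tilde\Delta(\theta)+O^*(\eta).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\theta^\star=g^\star-g$ on sources and targets, and $e^{\theta^\star_i}=\sum_t\mathbf G(i,t)e^{\theta^\star_t}$ on the interior. The rows of $\mathbf Q(g+\theta^\star)$ sum to $1$ at interior nodes and to $\si_s\le1$ at sources. Hence $\theta^\star_{ij}\le\log(1/q_{ij})$ on every edge, and $\mathbf G(g+\theta^\star)\le U$ by (\ref{eq:harnack}). It follows that $N_{F_0}(\theta^\star)\le\poly$, and Proposition \ref{prop:arcs}(i) gives $\theta^\star_{ij}\le L^\ell$ on $\cA$.

Thus $\theta^\star/(2\Lambda L^\ell)$ satisfies the first two lines of (\ref{eq:D}). Clip its values to the interval of radius $R$ around its value at $s_0$. Clipping preserves difference constraints with nonnegative bounds, and by Lemma \ref{lem:dual} it changes no source or target. The claim follows from the convexity of $\Delta$, since $\Delta(0)=0$ and $\Delta(\theta^\star)=-\gap(g)$.

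(b) Let $\phi=r\theta$. Proposition \ref{prop:arcs}(ii) applies to $L^{\ell+1}\phi$ and gives $\mathbf G^0(i,j)e^{L\phi_{ij}}\le\poly\le e^L$. Therefore
\[
\mathbf G^0(i,j)\,e^{\phi_{ij}}=\mathbf G^0(i,j)^{1-1/L}\big(\mathbf G^0(i,j)\,e^{L\phi_{ij}}\big)^{1/L}\le eU_1 .
\]
On a light edge, $\phi_{ij}\le\frac12\log(1/q_{ij})$, so $q_{ij}e^{\phi_{ij}}\le\sqrt\eta$. Conjugate the expansion $\mathbf G=\sum_{k\ge0}(\mathbf G^0(\mathbf Q-\mathbf Q^0))^k\mathbf G^0$ by $e^\phi$. The $k$th term then has entries at most $(en^2U_1\sqrt\eta)^k\,eU_1$. The sum is at most $6U_1$ as soon as $en^2U_1\sqrt\eta\le1/2$.

(c) Let $\Gamma^0$ and $\Gamma^\ell$ be the source--target blocks of $\Gamma(F_0)$ and $\Gamma(F_\ell)$. We have $\Gamma^0\le\gamma$ and $\tilde\gamma\le\Gamma^\ell$. All four matrices have total mass $\sum_sd_s+O^*(\eta)$. Indeed, $\Gamma(F_0)$ has weight $O^*(\eta)$ between $\omega$ and the other terminals, so does $\Gamma(F_\ell)$ by (\ref{eq:energy}), and the interior of $F_\ell$ carries at most $\eta$.

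For $\theta\in\cD$, part (b) and Proposition \ref{prop:arcs}(ii) give $(\gamma_{st}+\Gamma^\ell_{st})e^{L\theta_{st}}\le\poly$. Hence
\begin{equation}\label{eq:tail}
\sum_{\theta_{st}>1}(\gamma_{st}+\Gamma^\ell_{st})\,e^{\theta_{st}}\le\poly\cdot e^{1-L}\le\eta .
\end{equation}
On $\cD$, replacing $\gamma$ by $\Gamma^0$ in $\Delta$, and $\tilde\gamma$ by $\Gamma^\ell$ in $\tilde\Delta$, therefore causes errors $O^*(\eta)$.

Apply Lemma \ref{lem:local} to the flows $\Gamma(F_0)$ and $\Gamma(F_\ell)$, to the potential $\theta/2\in\cD$, and to $f=1$ on sources and targets. Write $v_{st}=e^{\theta_{st}/2}-1$. The two flows are $o(1)$-close and have the same values $d_s,d_t$. Using (\ref{eq:tail}), we get
\[
\sum_{s,t}\Gamma^\ell_{st}v_{st}\le\sum_{s,t}\Gamma^0_{st}\big(v_{st}+\tfrac12v_{st}^2\big)+O^*(\eta)=\tfrac12\sum_{s,t}\Gamma^0_{st}(e^{\theta_{st}}-1)+O^*(\eta).
\]
Adding the linear term gives the first inequality. Exchanging the two flows gives the second.
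\end{proof}

\subsection{Reduction to minimum-cost flow}

Let $p(u)$ be the piecewise linear interpolant of $e^u-1$ at the points $0$ and $\pm2^{-k}$, $0\le k\le\lceil\log_2(1/\eta)\rceil$, extended by a constant to the left of $-1$. It is convex and nondecreasing, and
\begin{equation}\label{eq:pl}
e^u-1\le p(u)\le\tfrac12(e^{2u}-1)+\eta\qquad(u\le1).
\end{equation}
To check the upper bound, note that $\frac12(e^{2u}-1)$ exceeds $e^u-1$ by $\frac12(e^u-1)^2$. Let $0<a\le1/2$. On $[a,2a]$, the interpolation error is at most $ea^2/8$, while this excess is at least $a^2/2$. On $[-2a,-a]$, the error is at most $a^2/8$ and the excess at least $a^2/4$. On the two innermost intervals the error is at most $\eta$. For $u\le-1$, we have $p(u)<-1/2$.

Define $\hat\Delta(\theta)=\langle\si-\so,\theta\rangle+\sum\tilde\gamma_{st}\,p(\theta_{st})$. Up to an additive constant, minimizing $\hat\Delta$ on $\cD$ is a problem of the form (R2) with $\widetilde O(m)$ arcs. Constraints whose bound exceeds $2R$ are redundant and are dropped. The remaining bounds and the breakpoints have a common denominator at most $\poly$. All differences are at most $2R$ on $\cD$, so the coefficients can be rounded to multiples of $1/\poly$, keeping the linear ones of sum zero, with an error at most $\eta$. Thus $\hat\Delta$ can be minimized on $\cD$ within $2\eta$ in time $m^{1+o(1)}$. Algorithm \ref{alg:main} collects the steps.

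\begin{algorithm}[t]
\caption{Margin-constrained bag-of-paths in almost-linear time}\label{alg:main}
\begin{algorithmic}[1]
\small
\REQUIRE A polynomially bounded instance $(\mathbf W,\si,\so)$ and an accuracy $\varepsilon$.
\ENSURE The potentials on sources and targets, the value and the edge flows.
\STATE $g\leftarrow0$
\FOR{$16\Lambda L^{\ell+1}$ rounds}
\STATE normalize $g$ and form $F_0$ \COMMENT{two linear systems, Section \ref{sec:build}}
\STATE build $F_1,\dots,F_\ell$ \COMMENT{Lemma \ref{lem:sample}}
\STATE find $\hat\theta\in\cD$ minimizing $\hat\Delta$ within $2\eta$ \COMMENT{one minimum-cost flow}
\STATE $g\leftarrow g+\hat\theta/2$
\ENDFOR
\STATE compute $\hat\psi_i=\sum_s\mathbf G(s,i)$ and $\psi_j=\sum_t\mathbf G(j,t)$ for the final $g$ \COMMENT{two linear systems}
\RETURN $(g_s)$, $(g_t)$, $1-\Psi(g)$ and $(\hat\psi_iq_{ij}\psi_j)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
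The arcs of $\tilde\gamma$ belong to $\cA$, so (\ref{eq:pl}) applies to them on $\cD$. Together with Proposition \ref{prop:model}(c), it gives the following chain, in which each inequality holds up to $O^*(\eta)$:
\[
\Delta(\hat\theta/2)\le\tfrac12\tilde\Delta(\hat\theta)\le\tfrac12\hat\Delta(\hat\theta)\le\tfrac12\hat\Delta(\theta^\circ/4)\le\tfrac14\tilde\Delta(\theta^\circ/2)\le\tfrac18\Delta(\theta^\circ).
\]
By Proposition \ref{prop:model}(a),
\[
\gap(g+\hat\theta/2)\le\Big(1-\frac1{16\Lambda L^\ell}\Big)\gap(g)+O^*(\eta).
\]
This recursion and Proposition \ref{prop:model}(b) preserve (\ref{eq:inv}). After the last round, the gap is at most $3n^3Ue^{-L}+16\Lambda L^\ell\,O^*(\eta)$.

For any fixed exponent in $\eta$, we have $\Lambda L^\ell=\exp(O(\sqrt{\log m}\,\log\log m))=m^{o(1)}$. We may therefore choose that exponent, depending only on $c$, so that the final gap is at most $(\varepsilon/(6nU))^2$.

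By Lemma \ref{lem:dual}, $1-\Psi(g)$ is then within $\varepsilon/2$ of $V$. Inequality (\ref{eq:hellinger}) and the Cauchy--Schwarz inequality give $\|\gamma-\gamma^\star\|_1\le\varepsilon/(2nU)$. The measure $\Pp(\wp)=w(\wp)e^{g_{st}}$ has the same conditional law as $\Pp^\star$ given the endpoints, so $\sum_\wp|\Pp-\Pp^\star|=\|\gamma-\gamma^\star\|_1$.

Given the endpoints $s,t$, the expected number of visits to $i$ is $z_{si}z_{it}/z_{st}$, which is at most $z_{ii}\le U$ by (\ref{eq:harnack}). The expected length of the path is thus at most $nU$, and the edge flows of $\Pp$ and $\Pp^\star$ differ by at most $\varepsilon/2$ in total. The edge flows of $\Pp$ are $\hat\psi_iq_{ij}\psi_j$. By (\ref{eq:inv}) and (R1), they and $\Psi(g)$ can be evaluated with total error $\varepsilon/2$.

There are $m^{o(1)}$ rounds, each taking time $m^{1+o(1)}$. A union bound over the randomized subroutines completes the proof.
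\end{proof}

\section{The case of hitting paths}\label{sec:hit}

We return to the original graph. In the hitting-paths model of \cite{GKS}, a path visits its last node only once and $w_{ij}=p^{\mathrm{ref}}_{ij}e^{-c_{ij}/T}$. As shown there, the coupling $\gamma^{\mathrm h}$ minimizes
\[
\mathrm{FE}_{\mathrm h}=T\sum_{i,j}\gamma^{\mathrm h}_{ij}\log\frac{\gamma^{\mathrm h}_{ij}}{\si_i\,\so_j\,z_{ij}/z_{jj}}
\]
under the margin constraints. With dense matrices, this model is slightly cheaper than the regular one. On sparse graphs, its free energy meets an obstacle that the regular model does not have.

\begin{proposition}\label{prop:hit}
For a polynomially bounded instance, the hitting-paths coupling can be computed in factored form, within $1/U$ in $\ell^1$, in time $m^{1+o(1)}$, w.h.p. On the other hand, let $a>1$ and suppose that, for every fixed $c$, the minimum of $\mathrm{FE}_{\mathrm h}$ can be computed within $m^{-c}$ in time $O(m^a)$ on such instances. Then the triangles of a graph with $m$ edges can be counted in randomized time $O(m^a)$.
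\end{proposition}

\begin{proof}
The margins are fixed, so $\gamma^{\mathrm h}$ is the optimal coupling of (\ref{eq:primal}) for the same $\mathbf W$. The first claim follows from Theorem \ref{thm:main}. Moreover,
\[
\min\mathrm{FE}_{\mathrm h}/T=V-\sum_i\si_i\log\si_i-\sum_j\so_j\log\so_j+\sum_j\so_j\log z_{jj}.
\]

For the second claim we use a trace expansion, as in \cite{MNSUW}. It suffices to treat a connected undirected graph with adjacency matrix $\mathbf A$. Take the simple random walk, uniform margins, $T=1$, $\xi=n^{-5}$ and $c_{ij}=-\log(\xi\deg i)>0$. Then $\mathbf W=\xi\mathbf A$, and
\[
\sum_j\log z_{jj}=\xi^2\operatorname{tr}\mathbf A^2+\xi^3\operatorname{tr}\mathbf A^3+O(\xi^3/n).
\]
Compute $V$ by Theorem \ref{thm:main} and $\min\mathrm{FE}_{\mathrm h}$ by the assumed algorithm, both within $n^{-17}$. Since $\operatorname{tr}\mathbf A^2$ is the sum of the degrees, this determines the integer $\operatorname{tr}\mathbf A^3$, which is six times the number of triangles.
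\end{proof}

For comparison, the standard algorithm for counting triangles in sparse graphs \cite{AYZ} has exponent at least $4/3$, even with optimal matrix multiplication.

\section{Flow constraints and congestion}\label{sec:cap}

\subsection{Problem definition}

Let $x_e$ be the expected number of passages through the edge $e$. Given capacities $u_e$, coefficients $a_e\ge0$ and a fixed real exponent $\nu\ge2$, consider
\begin{equation}\label{eq:cap}
\begin{array}{ll}
\text{minimize}&\displaystyle\sum_\wp\Pp(\wp)\log\frac{\Pp(\wp)}{w(\wp)}+\sum_ea_ex_e^\nu\\[10pt]
\text{subject to}&\text{the margin constraints of (\ref{eq:primal}), and }x_e\le u_e\text{ for all }e.
\end{array}
\end{equation}
This is no longer the scaling of a fixed kernel. Call $x\ge0$ \emph{conservative} if, at each node $i$,
\[
d_i\triangleq\so_i+\sum_{e\text{ out of }i}x_e=\si_i+\sum_{e\text{ into }i}x_e .
\]
Such a vector defines a \emph{Markov policy} $\Pp_x$: start according to $\si$ and, at node $i$, either follow the edge $e$ with probability $x_e/d_i$ or stop with probability $\so_i/d_i$. If $x>0$, this policy has the prescribed margins and the edge flows $x$.

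The function $\log(\Pp_x(\wp)/w(\wp))$ is a sum of terms attached to the edges and to the two endpoints of $\wp$. For any feasible $\Pp$ with edge flows $x$, the objective of (\ref{eq:cap}) therefore equals $\mathrm{KL}(\Pp\|\Pp_x)+\Phi(x)$, where
\[
\Phi(x)\triangleq\sum_{e=(i,j)}\Big(x_e\log\frac{x_e}{d_iw_e}+a_ex_e^\nu\Big)+\sum_i\Big(\so_i\log\frac{\so_i}{d_i}+\si_i\log\si_i\Big).
\]
It thus suffices to minimize $\Phi$ over conservative vectors with $0<x<u$. We regard $d_i$ as a function of the edges leaving $i$.

\subsection{The Newton systems}

The terms $-d_i\log d_i$ make the Hessian of $\Phi$ non-diagonal, so the usual reduction of a Newton step to an electrical flow fails. A forward and a backward copy of the graph restore a Laplacian structure. A related sign structure is known for forward--backward systems in mean-field games \cite{Gueant}. For a vector $h$ on the edges, let $h^{\mathrm{out}}_i$ and $h^{\mathrm{in}}_i$ denote its sums over the edges leaving and entering $i$.

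\begin{proposition}\label{prop:newton}
Let $x>0$ be conservative, let $0<k_e<x_e$, and let $b$ be any vector on the edges. The circulation $h$ minimizing
\begin{equation}\label{eq:quad}
\frac12\sum_e\frac{h_e^2}{k_e}-\frac12\sum_i\frac{(h_i^{\mathrm{out}})^2}{d_i}-\langle b,h\rangle
\end{equation}
is given, for $e=(i,j)$, by $h_e=k_e(b_e+y_j-y'_i)$, where $(y,y')$ solves
\begin{equation}\label{eq:double}
\begin{aligned}
d_iy_i-\sum_{e=(i,j)}k_ey_j-(d_i-k_i^{\mathrm{out}})\,y'_i&=\sum_{e\text{ out of }i}k_eb_e&&\text{for all }i,\\
d_jy'_j-\sum_{e=(i,j)}k_ey'_i-(d_j-k_j^{\mathrm{in}})\,y_j&=-\sum_{e\text{ into }j}k_eb_e&&\text{for all }j.
\end{aligned}
\end{equation}
This is a solvable Laplacian system on a strongly connected Eulerian graph with $2n$ nodes and $2m+2n$ arcs.
\end{proposition}

\begin{proof}
Give each node $i$ a copy $i'$. For each edge $e=(i,j)$, put weight $k_e$ on $i\to j$ and on $j'\to i'$. Put weight $d_i-k_i^{\mathrm{out}}>0$ on $i\to i'$ and weight $d_i-k_i^{\mathrm{in}}>0$ on $i'\to i$. Both $i$ and $i'$ then have inflow and outflow $d_i$. The left-hand side of (\ref{eq:double}) is the Laplacian of this graph. The right-hand side sums to zero, so the system is solvable.

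For the stated $h$, the two equations read $h_i^{\mathrm{out}}=d_i(y_i-y'_i)=h_i^{\mathrm{in}}$. So $h$ is a circulation. The derivative of (\ref{eq:quad}) with respect to $h_e$ is
\[
h_e/k_e-h_i^{\mathrm{out}}/d_i-b_e=y_j-y_i,
\]
and this vector is orthogonal to all circulations. Finally, (\ref{eq:quad}) is strictly convex by the Cauchy--Schwarz inequality, since $k_i^{\mathrm{out}}<d_i$.
\end{proof}

\subsection{Computation of the optimal policy}

\begin{theorem}\label{thm:cap}
Consider (\ref{eq:cap}) on a strongly connected graph, with $\nu\ge2$ fixed and with $|\log w_e|$, $a_e$ and $u_e$ at most $U$. Suppose that some conservative vector satisfies $1/U\le x_e\le u_e-1/U$ for all $e$. For any $\varepsilon\ge1/U$, a feasible Markov policy whose objective is within $\varepsilon$ of the optimum can be computed in time $\widetilde O(m^{3/2})$, w.h.p.
\end{theorem}

\begin{proof}
In this proof, constants may also depend on $\nu$.

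\emph{Starting point.} Round the margins to a grid of mesh $1/\poly$, keeping their totals equal, and round the bounds $1/(2U)$ and $u_e-1/(2U)$ as well. The rounded flow problem is feasible, because the change of margins can be routed along an undirected spanning tree. Solve it by (R2), and undo the rounding along the tree. This gives a conservative $x^0$ at distance at least $1/(4U)$ from all bounds.

\emph{Self-concordance.} Let $H(x)=-\sum_e\log(x_e(u_e-x_e))$. On the affine space of conservative vectors, consider
\[
\Phi_{\tau,\mu}(x)=\tau\Phi(x)+H(x)-\mu\langle\nabla H(x^0),x\rangle .
\]
Fix a direction $h$ and a node $i$. Let the random variable $r$ equal $h_e/x_e$ if the policy follows $e$ from $i$, and $0$ if it stops. The entropy terms of $\Phi$ at $i$ have second derivative $d_i\operatorname{Var}(r)$ and third derivative
\[
-d_i\big(\mathbb Er^3-(\mathbb Er)^3\big)=-d_i\,\mathbb E\big[(r-\mathbb Er)^2(r+2\,\mathbb Er)\big].
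\]
Including the power terms, $\Phi$ is convex and
\[
|D^3\Phi[h,h,h]|\le\max(3,\nu-2)\,\|h/x\|_\infty\,D^2\Phi[h,h].
\]
Since $\|h/x\|_\infty^2\le D^2H[h,h]$, all the functions $\Phi_{\tau,\mu}$ are self-concordant with a common constant.

By the theory of Newton's method for such functions \cite[Chapter 2]{NN}, there is a constant $\lambda_1\in(0,1)$ with the following property. Suppose that the Newton decrement at a point is at most $2\lambda_1$. Then that point is within local distance $1/2$ of the minimizer, and its value is within $1$ of the minimum. Moreover, one Newton step, computed with local error $o(1)$, brings the decrement below $\lambda_1$.

\emph{Path following.} In the dual local norm, $\nabla H(x)$ has norm at most $\sqrt{2m}$. The vectors $\nabla\Phi(x)$ and $\nabla H(x^0)$ have norm at most $\poly$, because their entrywise products with $x$ are at most $\poly$. Start at $x^0$ with $\mu=1$ and with $\tau=1/\poly$ so small that $\tau\nabla\Phi$ has norm at most $\lambda_1$ everywhere. Let $\vartheta=\lambda_1/(4\sqrt m)$.

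First multiply $\mu$ repeatedly by $1-\vartheta$. Each time, the gradient changes by $\vartheta(\tau\nabla\Phi+\nabla H-\nabla\Phi_{\tau,\mu})$, which has norm at most $\lambda_1$. Once $\mu$ is a small enough inverse power of $m$, set it to zero.

Then multiply $\tau$ repeatedly by $1+\vartheta$ until $\tau\ge4m/\varepsilon$. Each time, the gradient becomes $(1+\vartheta)\nabla\Phi_{\tau,0}-\vartheta\nabla H$ and the Hessian increases. In both phases, one Newton step per update keeps the decrement below $\lambda_1$. The number of steps is $O(\sqrt m\log m)$.

\emph{Accuracy and conditioning.} Let $x$ minimize $\Phi_{\tau,\mu}$, and let $x'$ be conservative with $0\le x'\le u$. Stationarity and the convexity of $\Phi$ give
\[
\sum_e\Big(\frac{x'_e}{x_e}+\frac{u_e-x'_e}{u_e-x_e}\Big)-2m\le\tau\big(\Phi(x')-\Phi(x)\big)-\mu\langle\nabla H(x^0),x'-x\rangle .
\]
For $\mu=0$, this shows that $\Phi(x)$ is within $2m/\tau$ of the optimum. The last iterate loses at most a further $(1+\sqrt{2m})/\tau$, so it is $\varepsilon$-optimal. For $x'=x^0$, the inequality shows that all the minimizers, and hence all the iterates, stay at distance $1/\poly$ from the bounds.

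\emph{Cost of a step.} After division by $\tau$, the Newton problem is (\ref{eq:quad}) with
\[
\frac1{k_e}=\frac1{x_e}+\nu(\nu-1)a_ex_e^{\nu-2}+\frac1\tau\Big(\frac1{x_e^2}+\frac1{(u_e-x_e)^2}\Big).
\]
Both $k_e$ and $x_e-k_e$ lie between $1/\poly$ and $\poly$. Hence so do all the weights of the Eulerian graph of Proposition \ref{prop:newton}. Eulerian Laplacian systems with such weights are solved to accuracy $1/\poly$ in time $\widetilde O(m)$, w.h.p. \cite{CKKPPRS,JSSTZ}. Correcting the resulting $h$ along the spanning tree makes it an exact circulation. Its local error is $o(1)$, since the Hessian has norm at most $\poly$.
\end{proof}

\section{Conclusion}\label{sec:end}

For polynomially bounded data, randomized optimal transport over the regular paths of a strongly connected graph can be computed in almost-linear time, like the transport and electrical problems between which it interpolates. The dense fundamental matrix is never needed. A short hierarchy of sparse flows retains both the current coupling and, up to a factor $m^{o(1)}$ in the exponent, the small entries that a change of potential could make large. Under strict feasibility, capacities and congestion costs can be added at the price of a factor about $\sqrt m$.

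These bounds count arithmetic operations and are asymptotic; no claim is made about practical running times. The main question left open is whether the problem with flow constraints also admits an almost-linear algorithm.

\end{document}
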